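\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Hidden convexity of nonsmooth multiobjective problems with a convex core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
We consider multiobjective problems with compact sublevel sets that are convex near a compact convex set and have no Pareto--Clarke critical points outside it. Hypotheses of this kind were used by Bento, Ferreira and Sousa Junior to prove full convergence of the proximal point method for nonconvex problems. We show that, for any number of objectives, such a problem becomes globally convex under a DC (difference of convex) homeomorphism if and only if the objectives are DC, and under a smooth diffeomorphism if and only if they are lower-$C^2$. Hence the compact problems in the convergence theorem of those authors are convex in disguise, unless the boundary of their convex sublevel set contains a critical point. A planar example with two objectives shows that this exception is real.

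\medskip
\noindent
{\bf Keywords.} Multiobjective\,$\cdot$\,Hidden convexity\,$\cdot$\,DC functions\,$\cdot$\,Pareto--Clarke criticality.

\noindent{\bf AMS Classification.} 90C29\,$\cdot$\,90C26\,$\cdot$\,26B25\,$\cdot$\,49J52.

\section{Introduction}
Pareto optimality depends only on the values of the objectives, so it survives every change of variables. Convexity does not, and it is the hypothesis under which Bonnel, Iusem and Svaiter \cite{BIS} proved convergence of the proximal point method
\begin{equation}\label{method}
x^{k+1}\in\operatorname{argmin}_w\Big\{F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2e^k~:~x\in\Omega_k\Big\},\qquad
\Omega_k:=\{x~:~F(x)\preceq F(x^k)\}.
\end{equation}
Here $\operatorname{argmin}_w$ is the set of weak Pareto solutions, $\lambda_k>0$, and $e^k$ is a unit vector with positive entries. Building on \cite{KT}, Bento, Ferreira and Sousa Junior \cite{BFS} studied \eqref{method} for finite maxima of functions with Lipschitz gradients; for later work on locally Lipschitz objectives, see \cite{BCLMS,BCLSS}. The full convergence theorem of \cite{BFS} assumes that $F$ is convex on one sublevel set, which we call the core, and uniformly noncritical outside it. It is illustrated by the nonconvex map $F(x)=(\ln x+1/x,\,2\sqrt x+1/x)$. But the substitution $x=\exp t$ makes both components of this map convex. Is that an accident of the example, or do the hypotheses force the problem to be convex in other coordinates?

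We show that they do force it when the sublevel sets are compact and the boundary of the core is free of critical points, and that the last condition cannot be dropped (Theorem~\ref{th:bfs}). This follows from a general result (Theorem~\ref{th:main}), which places no bound on the number of objectives and assumes no strict convexity. It also identifies the exact regularity needed: lower-$C^2$ objectives for a smooth change of variables, and DC objectives for a DC one. The DC case is the main point. A concave kink survives every smooth change of variables, and different objectives may have kinks in unrelated places. Nevertheless, one homeomorphism repairs all of them.

Vector functions that become convex under a change of variables are at the origin of invexity; see Craven \cite{Cr81,Cr99} and the survey of Horst \cite{Horst}. Recent complexity analyses take the existence of such a change of variables as a hypothesis \cite{FHH}. The closest existence theorems that we know concern one smooth function. Gr\"une, Sontag and Wirth \cite{GSW} transform Lyapunov functions into a squared norm, and Kvalheim \cite{Kv} gives parametric versions. Boumal, Criscitiello and Rebjock \cite{BCR} transform a smooth Polyak--\L ojasiewicz function into a convex quadratic when its set of minimizers is diffeomorphic to a Euclidean space. These results put the function in a normal form, which is not available for several unrelated objectives. We borrow from them the idea of moving points along a flow. Our smooth construction also uses the classical device of composing with a rapidly growing convex function \cite{Fenchel}. The tool that handles kinks, Lemma~\ref{lem:key}, is new as far as we know.

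Section~\ref{sec:prel} collects notation and standard facts. Section~\ref{sec:main} contains the theorems, their proofs, and the examples. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}
Let $I:=\{1,\dots,m\}$, $e:=(1,\dots,1)\in\mathbb R^m$, and let $\Delta$ be the unit simplex of $\mathbb R^m$. The symbols $\preceq$ and $\prec$ denote weak and strict inequality in every coordinate. A map $F=(f_1,\dots,f_m)$ is convex if each $f_j$ is convex, and $S_F(a)$ is the set of points $x$ of its domain with $F(x)\preceq a$. Smooth means $C^\infty$. We write $f^\circ(x,d)$ and $\partial^\circ f(x)$ for the Clarke directional derivative and subdifferential \cite{Clarke}.

\begin{definition}
Let $F$ be locally Lipschitz on an open set $M\subset\mathbb R^n$. A vector $d$ is an \emph{ascent direction} at $x\in M$ if $\langle\xi,d\rangle>0$ for all $j\in I$ and $\xi\in\partial^\circ f_j(x)$, that is, if $f_j^\circ(x,-d)<0$ for all $j$. A point with no ascent direction is \emph{Pareto--Clarke critical}, or simply \emph{critical}.
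\end{definition}

\begin{remark}\label{rem:clarke}
By separation, $x$ is critical exactly when $0\in\sum_j z_j\partial^\circ f_j(x)$ for some $z\in\Delta$. The maps $\partial^\circ f_j$ are locally bounded and have closed graphs. So an ascent direction at $x$ is also one at nearby points, and the critical set is closed in $M$. Along a smooth curve $y(t)$, the lower right Dini derivative of $f_j(y(t))$ is at least $\min\{\langle\xi,y'(t)\rangle:\xi\in\partial^\circ f_j(y(t))\}$.
\end{remark}

A function $f$ on an open set is \emph{DC} if it is locally a difference of two convex functions. It is \emph{lower-$C^2$} if, near each point, $f+\ell\|\cdot\|^2$ is convex for some $\ell\geq0$. These terms apply to maps componentwise. A \emph{DC homeomorphism} is a DC bijection between open subsets of $\mathbb R^n$ with a DC inverse. Lower-$C^2$ functions and continuous piecewise affine functions are DC. In the next proposition, (a) and (b) are due to Hartman \cite{Hartman}, (c) is in \cite[Section 5]{VZ}, and (d) is standard \cite[Chapter 10]{RW}.

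\begin{proposition}\label{pr:known}
{\bf (a)} A DC function on an open convex set is a difference of two convex functions on the whole set.
{\bf (b)} Compositions of DC maps are DC.
{\bf (c)} A DC bijection between open subsets of $\mathbb R^n$ whose inverse is locally Lipschitz is a DC homeomorphism.
{\bf (d)} A finite maximum of functions with Lipschitz gradients is lower-$C^2$, and so is $g\circ\Psi$ for $g$ convex and $\Psi$ smooth. A lower-$C^2$ function $f$ is Clarke regular, and for each compact subset $Z$ of its domain there is $\ell\geq0$ such that
\begin{equation}\label{eq:lower}
f(y')\geq f(y)+\langle\xi,y'-y\rangle-\ell\|y'-y\|^2
\end{equation}
for $y\in Z$, $\xi\in\partial^\circ f(y)$ and $y'$ near $y$.
\end{proposition}

For a function $h(x,t)$ with $t\in\mathbb R$, let $\partial_t^+h$ be the right derivative in $t$. If $h$ is convex on an open set, then $\partial_t^+h$ is upper semicontinuous, and at each point it equals the last coordinate of some subgradient \cite[Corollary 24.5.1 and Theorem 23.4]{Rock}.

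\begin{lemma}\label{lem:dom}
Let $F$ be locally Lipschitz on an open set and let $S_F(F(y))$ be compact. Then there is a critical point $p$ with $F(p)\preceq F(y)$, and with $F(p)\prec F(y)$ if $y$ is not critical.
\end{lemma}
\begin{proof}
The function $\max_j(f_j-f_j(y))$ attains its global minimum at some $p\in S_F(F(y))$. A noncritical point cannot minimize it. So $p$ is critical, and the minimum is negative if $y$ is not critical.
\end{proof}

We say that $q$ \emph{supports} $g$ at $x_0$ if $q\leq g$ near $x_0$ and $q(x_0)=g(x_0)$.

\begin{lemma}\label{lem:conv}
Let $g$ be continuous on an open convex set. Suppose that at each point $x_0$ it is supported by a $C^2$ function whose Hessian at $x_0$ is positive semidefinite. Then $g$ is convex.
\end{lemma}
\begin{proof}
Otherwise there are a segment $x(s)$, $s\in[0,1]$, an affine function $a$, and $\varepsilon>0$ such that $g(x(s))-a(s)-\varepsilon s(1-s)$ vanishes at both ends and is positive somewhere. Take an interior maximizer and replace $g$ by its supporting function there. The result has a local maximum with second derivative at least $2\varepsilon$, which is impossible.
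\end{proof}

\section{Convexification of Multiobjective Problems}\label{sec:main}
The central result of this section is the following.

\begin{theorem}\label{th:main}
Let $M\subset\mathbb R^n$ be nonempty and open, and let $F:M\to\mathbb R^m$ be locally Lipschitz. Assume that
\begin{description}
\item[(A1)] $S_F(F(y))$ is compact for every $y\in M$;
\item[(A2)] there are a compact convex set $K$ and an open convex set $U$, with $K\subset U\subset M$, such that $F$ is convex on $U$ and all critical points of $F$ lie in $K$.
\end{description}
Then the following hold.
\begin{description}
\item[(a)] There is a DC homeomorphism $\Phi$ from an open convex set $D$ onto $M$ such that $F\circ\Phi$ is convex if and only if $F$ is DC.
\item[(b)] There is a smooth diffeomorphism with the same property if and only if $F$ is lower-$C^2$.
\end{description}
In both cases one can take $D$ bounded, $K\subset D\subset U$, and $\Phi$ equal to the identity near $K$.
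\end{theorem}

The map $\Phi$ will move each point $x$ for a time $\tau(x)$ along a flow on which all objectives increase. The function $\tau$ vanishes near $K$ and blows up across a thin shell, so the shell covers the rest of $M$. We first build the flow and then choose $\tau$. Until the theorem is proved, (A1) and (A2) are in force.

By Lemma~\ref{lem:dom}, $K\neq\varnothing$. Choose $r>0$ such that all points within distance $4r$ of $K$ lie in $U$. Mollify the distance to $K$ to get a smooth convex function $\tilde d$ within $r/2$ of it, and set $\rho:=(\tilde d+\varepsilon\|\cdot\|^2-r)/r$. For small $\varepsilon>0$ we have $\rho<0$ on $K$. There is $\kappa\in(0,1]$ such that $\langle\nabla^2\rho(x)v,v\rangle\geq2\kappa\|v\|^2$ for all $x,v$, and
$$
B:=\{\rho\leq0\},\qquad A:=\{0\leq\rho\leq1\},\qquad Q:=\{\rho\leq2\}
$$
are compact subsets of $U$. Put $W:=\{y\in M:\rho(y)\geq0\}$.

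\begin{lemma}\label{lem:field}
There is a complete smooth vector field $X$ on $M$ that is an ascent direction at every point of $W$ and satisfies $\langle\nabla\rho,X\rangle>0$ on $A$. The sets $W$ and $\{y\in M:\rho(y)\geq1\}$ are forward invariant under its flow, and every backward orbit meets $B$.
\end{lemma}
\begin{proof}
Let $y\in A$. It is not critical, so Lemma~\ref{lem:dom} gives $p\in K$ with $F(p)\prec F(y)$. By convexity on $U$,
$$
\langle\xi,y-p\rangle\geq f_j(y)-f_j(p)>0\quad\text{for }\xi\in\partial^\circ f_j(y),\qquad
\langle\nabla\rho(y),y-p\rangle\geq\rho(y)-\rho(p)>0.
$$
Thus the constant vector $y-p$ has both required properties near $y$. For $y\in W\setminus A$, take any ascent direction, on a neighborhood disjoint from $A$ on which it remains one. On $\{\rho<0\}$, take the zero vector. Glue these by a partition of unity, and multiply by a positive smooth function to make the field complete.

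Forward invariance holds because $\rho$ has positive derivative along orbits at the levels $0$ and $1$. Suppose the backward orbit of $y$ stayed in $W$. By Remark~\ref{rem:clarke} it would stay in the compact set $W\cap S_F(F(y))$, where the products $\langle\xi,X\rangle$ have a positive lower bound. Then $f_1$ would be unbounded below on a compact set.
\end{proof}

Let $\varphi_t$ be the flow of $X$, and define $u_j(x,t):=f_j(\varphi_t(x))$ on $U\times\mathbb R$. For $t\geq0$ put
\begin{equation}\label{eq:delta}
\delta(t):=\min\big\{\langle\xi,X(y)\rangle~:~y\in\varphi_s(A),\ 0\leq s\leq t,\ \xi\in\partial^\circ f_j(y),\ j\in I\big\}.
\end{equation}
The function $\delta$ is nonincreasing, and it is positive by compactness. In particular, $u_j(x,\cdot)$ is increasing on $[0,\infty)$ for $x\in A$.

Let $D$ be an open convex set with $B\subset D\subset\{\rho<1\}$. We call a locally Lipschitz function $\tau:D\to[0,\infty)$ \emph{admissible} if
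\begin{description}
\item[(i)] $\tau=0$ on $B$, and $\tau(x)\to\infty$ as $x$ tends to a boundary point of $D$;
\item[(ii)] whenever a forward orbit arc contained in $A$ runs from $x'$ to $x\in D$, we have $x'\in D$ and $\tau(x')\leq\tau(x)$.
\end{description}

\begin{lemma}\label{lem:homeo}
If $\tau$ is admissible, then $\Phi(x):=\varphi_{\tau(x)}(x)$ is a homeomorphism from $D$ onto $M$. It is a DC homeomorphism if $\tau$ is convex, and a smooth diffeomorphism if $\tau$ is smooth.
\end{lemma}
\begin{proof}
Let $x\in D$ and $x'=\varphi_{-s}(x)$ with $s\geq0$. By forward invariance, either $x'\in B$ or the arc from $x'$ to $x$ lies in $A$. In both cases $x'\in D$ and $\tau(x')\leq\tau(x)$. Hence, for $y\in M$, the set $\{s\in\mathbb R:\varphi_{-s}(y)\in D\}$, which is nonempty by Lemma~\ref{lem:field}, is an interval $(s_0,\infty)$ with $s_0\geq-\infty$. On it, the function $H(y,s):=s-\tau(\varphi_{-s}(y))$ satisfies
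\begin{equation}\label{eq:H}
H(y,s')-H(y,s)\geq s'-s,\qquad s'\geq s.
\end{equation}
It tends to $-\infty$ as $s\downarrow s_0$, by (i) if $s_0$ is finite and because $\tau\geq0$ otherwise. So it has exactly one zero $T(y)$. This means that $\Phi$ is bijective, with $\Phi^{-1}(y)=\varphi_{-T(y)}(y)$.

Since $H$ is locally Lipschitz on an open set, \eqref{eq:H} shows that $T$ is locally Lipschitz. If $\tau$ is convex, apply Proposition~\ref{pr:known}(b) and (c). If $\tau$ is smooth, then $\partial_sH\geq1$, and the implicit function theorem shows that $T$ is smooth.
\end{proof}

It remains to find an admissible $\tau$ for which all the functions $u_j(x,\tau(x))$ are convex. For DC objectives we replace $t$ by a new concave coordinate $\sigma$, whose concavity is large compared with its slope in $t$. The next lemma is stated for arbitrary data, because it will be used twice.

\begin{lemma}\label{lem:key}
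Let $U$ be an open convex subset of a Euclidean space, $Q\subset U$ a compact convex set, and $A\subset\operatorname{int}Q$. Let $u_1,\dots,u_m$ be DC on $U\times\mathbb R$. Suppose that $\partial_t^+u_j(x,t)\geq\delta(t)$ on $A\times[0,\infty)$, where $\delta$ is positive and nonincreasing. Then there is a continuous concave function $\sigma:Q\times[0,\infty)\to[-1,1]$, nondecreasing in $t$ and strictly increasing in $t$ for $x\in A$, with the following property. For each $j\in I$ and $(x_0,t_0)\in A\times(0,\infty)$ there are a vector $\zeta$ and a number $\lambda>0$ such that
\begin{equation}\label{eq:key}
u_j(x,t)\geq u_j(x_0,t_0)+\langle\zeta,x-x_0\rangle+\lambda\big(\sigma(x,t)-\sigma(x_0,t_0)\big)
\end{equation}
for all $(x,t)$ near $(x_0,t_0)$.
\end{lemma}
\begin{proof}
By Proposition~\ref{pr:known}(a), summing over $j$, there is a convex function $\Gamma$ on $U\times\mathbb R$ such that every $u_j+\Gamma$ is convex. The function $\partial_t^+\Gamma(\cdot,0)$ is bounded on $Q$. After adding $t^2/2$ and a large multiple of $t$ to $\Gamma$, we may therefore assume that
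\begin{equation}\label{eq:Gamma}
\partial_t^+\Gamma(x,t)\geq t,\qquad (x,t)\in Q\times[0,\infty).
\end{equation}
For $p>0$ define
$$
\sigma_p(x,t):=\max_{0\leq s\leq t}\big(ps-\Gamma(x,s)\big),\qquad (x,t)\in Q\times[0,\infty).
$$
This function is continuous and nondecreasing in $t$. It is concave, being a partial maximum of a concave function over a convex set. By \eqref{eq:Gamma} it does not depend on $t$ for $t\geq p$, so it is bounded.

Divide each interval $[i-1,i]$, $i=1,2,\dots$, into finitely many steps of length at most $\delta(i)/2$. This gives $0=p_0<p_1<\cdots$ with $p_k\to\infty$ and $p_k-p_{k-1}\leq\delta(p_k)/2$. Choose $w_1,w_2,\ldots>0$ successively so small that $w_i\sup|\sigma_{p_i}|\leq2^{-i}$ and $w_ip_i\leq2^{k-i-1}w_k\delta(p_k)$ for $1\leq k<i$. Then
\begin{equation}\label{eq:weights}
w_k(p_k-p_{k-1})+\sum_{i>k}w_ip_i\leq w_k\delta(p_k),\qquad k\geq1.
\end{equation}
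Set $\sigma:=\sum_{i\geq1}w_i\sigma_{p_i}$. It is continuous, concave, nondecreasing in $t$, and $|\sigma|\leq1$.

Fix $j$ and $(x_0,t_0)\in A\times(0,\infty)$. Let $\bar p:=\partial_t^+\Gamma(x_0,t_0)\geq t_0$, and let $k$ satisfy $p_{k-1}\leq\bar p<p_k$. For $i<k$, the function $s\mapsto p_is-\Gamma(x_0,s)$ is nonincreasing on $[t_0,\infty)$, so $\sigma_{p_i}(x_0,\cdot)$ is constant there. By upper semicontinuity, $\partial_t^+\Gamma<p_k$ on a ball $V\subset Q\times(0,\infty)$ centered at $(x_0,t_0)$. For $(x,t)\in V$ and $i\geq k$, the function $s\mapsto p_is-\Gamma(x,s)$ is then increasing on $[0,t]$, so
$$
\sigma_{p_i}(x,t)=p_it-\Gamma(x,t),\qquad (x,t)\in V,\quad i\geq k.
$$
Using \eqref{eq:weights} and $t_0<p_k$, we obtain
$$
0<\partial_t^+\sigma(x_0,t_0)=\sum_{i\geq k}w_i(p_i-\bar p)\leq w_k\delta(p_k)\leq w_k\,\partial_t^+u_j(x_0,t_0).
$$
The first inequality proves strict monotonicity. The others show that $\lambda:=\partial_t^+u_j(x_0,t_0)/\partial_t^+\sigma(x_0,t_0)$ satisfies $\lambda w_k\geq1$. Consequently,
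$$
u_j-\lambda\sigma=(u_j+\Gamma)+(\lambda w_k-1)\Gamma-\lambda w_kp_kt-\lambda\sum_{i\neq k}w_i\sigma_{p_i}
$$
is convex on $V$. Its right derivative in $t$ vanishes at $(x_0,t_0)$, so it has a subgradient of the form $(\zeta,0)$ there. The subgradient inequality is \eqref{eq:key}.
\end{proof}

\begin{proposition}\label{pr:dc}
If $F$ is DC, there is a convex admissible $\tau$ such that $g_j(x):=u_j(x,\tau(x))$ is convex for all $j\in I$.
\end{proposition}
\begin{proof}
The functions $u_j$ are DC by Proposition~\ref{pr:known}(b). By \eqref{eq:delta} and Remark~\ref{rem:clarke}, Lemma~\ref{lem:key} applies and gives $\sigma$. The functions $\sigma(\cdot,t)$ are concave and uniformly bounded on $Q$. So they are Lipschitz on $\{\rho\leq1\}$, with a constant independent of $t$. Since $\langle\nabla\rho,X\rangle$ has a positive minimum on $A$, we can fix $N\geq4$ so large that, for every $t\geq0$,
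$$
E(x,t):=N\rho(x)-\sigma(x,t)-2
$$
increases as $x$ moves forward along an orbit arc in $A$. The function $E$ is continuous, convex, and nonincreasing in $t$. Define
$$
D:=\{x\in Q~:~E(x,t)<0\text{ for some }t\geq0\},\qquad \tau(x):=\inf\{t\geq0~:~E(x,t)<0\}.
$$
Since $|\sigma|\leq1$, we have $B\subset D\subset\{\rho<3/4\}$ and $\tau=0$ on $B$. The set $D$ is open and convex, and $\tau$ is convex, hence locally Lipschitz. Property (ii) follows from the choice of $N$.

Suppose that $x_i\in D$, $x_i\to x\in\partial D$, and $\tau(x_i)<t$ for all $i$. Then $x\in A$ and $E(x,t)\leq0$. Strict monotonicity of $\sigma$ gives $E(x,t+1)<0$, so $x\in D$, a contradiction. Thus (i) holds and $\tau$ is admissible.

We check the hypothesis of Lemma~\ref{lem:conv} at $x_0\in D$. We have $g_j\geq f_j$ on $D$, because $\tau=0$ on $B$ and $u_j(x,\cdot)$ increases for $x\in A$. If $\tau(x_0)=0$, any affine function supporting the convex function $f_j|_U$ at $x_0$ therefore supports $g_j$. If $\tau(x_0)>0$, then $x_0\in A$, and $E(x,\tau(x))=0$ for $x$ near $x_0$. Inequality \eqref{eq:key} at $(x_0,\tau(x_0))$ then becomes
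$$
g_j(x)\geq g_j(x_0)+\langle\zeta,x-x_0\rangle+\lambda N\big(\rho(x)-\rho(x_0)\big),
$$
and the right-hand side is smooth and convex.
\end{proof}

For lower-$C^2$ objectives we want $\tau$ smooth. It will be a function of $\rho$, with the following profile.

\begin{lemma}\label{lem:ode}
Let $R:[0,\infty)\to[1,\infty)$ be smooth and nondecreasing. There are $b\in(0,1)$ and a smooth function $\theta:(-\infty,b)\to[0,\infty)$ that vanishes on $(-\infty,0]$, tends to $\infty$ at $b$, and satisfies
\begin{equation}\label{eq:ode}
\theta'\geq R(\theta)\,\theta,\qquad \theta''\geq R(\theta)\big(\theta'+\theta'^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $h(t):=R(t)\exp(2\int_0^tR)$ and $G(t):=\int_0^t ds/h(s)$. Then $h'\geq2Rh$ and $G(\infty)<\infty$. Define $\theta=0$ on $(-\infty,0]$, and $G(\theta(s))=G(\infty)\exp(1/b-1/s)$ for $0<s<b$. This function is smooth and tends to $\infty$ at $b$. On $(0,b)$,
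$$
\theta'=\frac{h(\theta)G(\theta)}{s^2},\qquad
\theta''=\frac{h'(\theta)}{h(\theta)}\,\theta'^2+\Big(\frac1{s^2}-\frac2s\Big)\theta'.
$$
The quotient $tR(t)/(h(t)G(t))\leq t\exp(-2t)/G(t)$ is bounded on $(0,\infty)$, so the first inequality in \eqref{eq:ode} holds if $b$ is small. For small $b$ we also have $\theta''\geq2R(\theta)\theta'^2+R(1)\theta'$. This gives the second inequality where $\theta\leq1$. It also gives it where $\theta\geq1$, since $\theta'\geq1$ there.
\end{proof}

\begin{proposition}\label{pr:smooth}
If $F$ is lower-$C^2$, there is a smooth admissible $\tau$ such that $g_j(x):=u_j(x,\tau(x))$ is convex for all $j\in I$.
\end{proposition}
\begin{proof}
Let $(x_0,t_0)\in A\times[0,\infty)$, $y:=\varphi_{t_0}(x_0)$ and $\xi\in\partial^\circ f_j(y)$. By \eqref{eq:lower}, the smooth function
$$
q(x,t):=f_j(y)+\langle\xi,\varphi_t(x)-y\rangle-\ell\|\varphi_t(x)-y\|^2
$$
supports $u_j$ at $(x_0,t_0)$. At that point $q_t=\langle\xi,X(y)\rangle\geq\delta(t_0)$. For $t_0$ in a bounded interval, $\ell$ and the second derivatives of $q$ at the point are bounded uniformly in $x_0$, $j$ and $\xi$. For small $t_0$ we have $\varphi_{t_0}(A)\subset U$, and we take $\ell=0$. Then $q_{xx}=O(t_0)$, because $\varphi_0$ is the identity. Hence there is a smooth nondecreasing function $L\geq1$ such that, at $(x_0,t_0)$,
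$$
\|q_{xx}\|\leq L(t_0)\,t_0\,q_t,\qquad \|q_{xt}\|\leq L(t_0)\,q_t,\qquad |q_{tt}|\leq L(t_0)\,q_t .
$$

Apply Lemma~\ref{lem:ode} with $R:=L^2/\kappa$. The function $\tau:=\theta\circ\rho$ is smooth and admissible on $D:=\{\rho<b\}$. On $\{\rho<0\}$, the function $g_j=f_j$ has affine supports. Let $x_0\in D\cap A$ and $t_0:=\tau(x_0)$. Then $q(x,\tau(x))$ supports $g_j$ at $x_0$. Take a unit vector $v$ and put $a:=\langle\nabla\rho(x_0),v\rangle$. The second derivative of $q(x,\tau(x))$ at $x_0$ in the direction $v$, divided by $q_t$, is at least
$$
-L\theta-2L\theta'|a|-L\theta'^2a^2+\theta''a^2+2\kappa\theta'
\;\geq\;(\kappa\theta'-L\theta)+\Big(\theta''-\frac{L^2}{\kappa}\theta'-L\theta'^2\Big)a^2 .
$$
Here $L=L(t_0)$, and we used $2L|a|\leq\kappa+L^2a^2/\kappa$. Both brackets are nonnegative by \eqref{eq:ode}, so Lemma~\ref{lem:conv} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
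If $\Phi$ exists, then $F=(F\circ\Phi)\circ\Phi^{-1}$. Necessity in (a) and (b) thus follows from Proposition~\ref{pr:known}(b) and (d), respectively. For sufficiency, take $\tau$ from Proposition~\ref{pr:dc} or Proposition~\ref{pr:smooth}, and let $\Phi$ be the map of Lemma~\ref{lem:homeo}. It has the stated regularity, and each $f_j\circ\Phi=g_j$ is convex. Finally, $B\subset D\subset Q\subset U$, and $\Phi$ is the identity on the neighborhood $B$ of $K$.
\end{proof}

The next example shows that $C^1$ or H\"older regularity cannot replace the DC property, even if arbitrary homeomorphisms are allowed. It also shows that one cannot ask for $D=\mathbb R^n$.

\begin{example}\label{ex:reg}
Let $\gamma$ be $C^1$ on $[0,\infty)$ and convex on $[0,1]$, with $1\leq\gamma'\leq3$. The map $F(x):=(\|x\|^2,\gamma(\|x\|^2))$ satisfies (A1) and (A2) on $\mathbb R^n$, with $K=\{0\}$. Suppose that $\Phi:D\to\mathbb R^n$ is a homeomorphism, $D$ is open and convex, and $F\circ\Phi$ is convex. Parametrize a maximal ray in $D$ from $\Phi^{-1}(0)$ by $r\in[0,r_*)$, and let $a(r)$ be the value of $\|\Phi\|^2$ on it. Then $a$ is a convex increasing bijection onto $[0,\infty)$. The right derivatives $a'_+$ and $\gamma'(a)a'_+$ are positive and nondecreasing on $(0,r_*)$. Taking their quotient, we see that $\gamma'$ has locally bounded variation on $(0,\infty)$.

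So no such $\Phi$ exists if $\gamma'$ is nowhere differentiable on $(1,2)$, although $\gamma'$ can then be H\"older of every exponent less than one. If instead $\gamma(s)=2s-\sin s$, then $a'_+$ at least triples while $a$ crosses each interval $[2k\pi,(2k+2)\pi]$, $k\geq1$. Hence $r_*<\infty$ for every ray, and $D$ is bounded.
\end{example}

We record two consequences that assume no convexity at all.

\begin{corollary}\label{cor:local}
Let $F$ be DC near a noncritical point $\bar x$. Then there is a DC homeomorphism $\Phi$ from an open ball onto a neighborhood of $\bar x$ such that $F\circ\Phi$ is convex.
\end{corollary}
\begin{proof}
We may assume that $\bar x=0$ and that the last basis vector is an ascent direction. For small $\varepsilon>0$, let $U$ be the open $\varepsilon$-ball of $\mathbb R^{n-1}$ and put $u_j(x,t):=f_j(x,\varepsilon\arctan(t-1))$. Apply Lemma~\ref{lem:key} with $Q$ a smaller closed ball and $A=\operatorname{int}Q$. The map $\Lambda(x,t):=(x,\sigma(x,t))$ is DC and injective on $A\times(0,\infty)$, so its image contains a ball centered at $\Lambda(0,1)$. On that ball the last component of $\Lambda^{-1}(x,r)$ is $\min\{t\geq0:\sigma(x,t)\geq r\}$, which is convex. Thus $\Lambda^{-1}$ is DC. By \eqref{eq:key}, $u_j\circ\Lambda^{-1}$ has an affine support at every point, so it is convex.
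\end{proof}

\begin{corollary}\label{cor:pl}
Let $F:\mathbb R^n\to\mathbb R^m$ be continuous and piecewise affine. If $F$ satisfies {\rm (A1)} and has exactly one critical point, then $F\circ\Phi$ is convex for some homeomorphism $\Phi$ from a bounded open convex set onto $\mathbb R^n$.
\end{corollary}
\begin{proof}
We may assume that the critical point is $0$ and that $F(0)=0$. Lemma~\ref{lem:dom} gives $F(x)\succ0$ for $x\neq0$. On a ball $\{\|x\|<2r\}$, each $f_j$ equals a positively homogeneous piecewise linear function $a_j$, which is positive away from $0$. Choose a polyhedral seminorm $\pi$ such that all $\pi\pm a_j$ are convex. A large multiple of $\sum_i|\langle b_i,\cdot\rangle|$ will do, where the hyperplanes $b_i^\perp$ contain all kinks. Put $\nu:=\|\cdot\|+\pi$.

We claim that $h:=\nu^Na_j$ is convex for large $N$. This is clear on lines through $0$. Consider any other line, with direction $v$, and let primes denote derivatives along it. At a kink, the jumps satisfy $|[a_j']|\leq[\nu']$. So $[h']=\nu^{N-1}(\nu[a_j']+Na_j[\nu'])\geq0$ once $N\geq\sup\nu/a_j$. Between kinks, with $\alpha:=a_j'/a_j$ and $\beta:=\nu'/\nu$,
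$$
\frac{h''}{Nh}=\frac{\nu''}{\nu}+(N+1)\beta^2+2(\alpha-\beta)\beta\geq\frac{\nu''}{\nu}-\frac{(\alpha-\beta)^2}{N+1}.
$$
Let $v^\perp$ be the part of $v$ orthogonal to the current point $x$. Then $\nu''=\|v^\perp\|^2/\|x\|$. Also, $\alpha-\beta$ is the derivative of $\ln(a_j/\nu)$, a Lipschitz function of $x/\|x\|$, so it is $O(\|v^\perp\|/\|x\|)$. Thus $(\alpha-\beta)^2$ is at most a constant multiple of $\nu''/\nu$, with a constant independent of the line. The claim follows.

Put $\chi:=\min\{1,\nu/r\}^N$ and $\Psi(x):=\chi(x)x$. Then $\Psi$ is a homeomorphism of $\mathbb R^n$. The map $F\circ\Psi=\chi F$ is DC, satisfies (A1), and is convex on $\{\nu<r\}$. On $\{\nu>r\}$ it equals $F$ and has no critical points. At points of differentiability in $\{\|y\|<2r\}$, we have $\langle\nabla(\chi f_j)(y),y\rangle\geq\chi(y)f_j(y)$. By Clarke's gradient formula \cite[Theorem 2.5.1]{Clarke}, $x$ is therefore an ascent direction at $x$ when $0<\nu(x)\leq r$. Apply Theorem~\ref{th:main}(a) to $F\circ\Psi$ with $K=\{0\}$.
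\end{proof}

We now return to the setting of \cite{BFS}. There $F:\mathbb R^n\to\mathbb R^m$ is bounded below, and each $f_j$ is the maximum of finitely many functions that have Lipschitz gradients on an open convex set $\Omega$ and are continuous on $\bar\Omega$. Moreover, $S:=S_F(F(\bar y))\subset\Omega$ for some $\bar y$, the method starts in $S$, and the sets $\Omega_k$ are convex. Full convergence \cite[Theorem 3.2]{BFS} is obtained under three conditions:
\begin{description}
\item[(H1)] the sets $\Omega_k$ have a common point;
\item[(H2)] for some $c\in\mathbb R$, the core $C:=S_F(ce)$ is a nonempty convex proper subset of $S$ on which $F$ is convex;
\item[(H3)] there is $\delta_0>0$ such that $\|w+v\|>\delta_0$ whenever $x\in S\setminus C$, $z\in\Delta$, $w\in\partial^\circ\langle F,z\rangle(x)$, and $v$ is zero or is normal at $x$ to some $\Omega_k$ containing $x$.
\end{description}
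The weights in (H3) have to be normalized, and we have done so as in \cite[Example 3.1]{BFS}. If $S$ is compact, (H1) is automatic.

\begin{example}\label{ex:kink}
Let $m=n=2$, $\Omega=(-3,3)^2$, and
$$
f_1(x):=\max\{|x_1|,|x_2|\},\qquad
f_2(x):=\max\Big\{-x_2,\ \ 2|x_1|-2-x_2,\ \ \frac{x_2-1}{4+x_1}-1\Big\},
$$
where the denominator is replaced by $1$ if $x_1<-3$. We have $f_2\geq-1$, with equality exactly on the segment $J:=[-1,1]\times\{1\}$. Take $\bar y=(0,-2)$ and $c=1$. Then $F(\bar y)=2e$, the set $S\subset[-2,2]^2$ is compact, and $C=[-1,1]^2$. On $C$ we have $f_2=-x_2$, so (H2) holds. On $\Omega$, all pieces are affine or linear-fractional and have Lipschitz gradients. So both objectives are quasiconvex there, and every $\Omega_k$ is convex.

To check (H3), let $x\in S\setminus C$ and let $\xi$ be the gradient of an active piece. For $f_1$ we get $\langle\xi,x\rangle=f_1(x)>1$. If the first term of $f_2$ is active, then $|x_1|\leq1$ and $x_2\leq1$. Hence $x_2<-1$, and $\langle\xi,x\rangle=-x_2>1$. For the second term, $\langle\xi,x\rangle=f_2(x)+2\geq1$. If the third is active, then $x_2\geq1$ and
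$$
\langle\xi,x\rangle=\frac{4x_2+x_1}{(4+x_1)^2}\geq\frac1{18}.
$$
Thus $x$ is an ascent direction at $x$. If $x\in\Omega_k$, it follows that $(1-s)x\in\Omega_k$ for small $s>0$, so $\langle v,x\rangle\geq0$ for every normal $v$. Therefore $\langle w+v,x\rangle\geq1/18$ in (H3). Since $\|x\|<3$, (H3) holds with $\delta_0=1/54$.
\end{example}

\begin{theorem}\label{th:bfs}
In the setting of \cite{BFS}, assume that $S$ is compact and that {\rm (H2)} and {\rm (H3)} hold.
\begin{description}
\item[(a)] If no boundary point of $C$ is critical, there is a smooth diffeomorphism $\Phi$ from a bounded open convex set onto a neighborhood of $S$ such that $F\circ\Phi$ is convex. The boundary condition is automatic if $F$ is $C^1$ on $\Omega$ and $ce\prec F(\bar y)$.
\item[(b)] The boundary condition cannot be omitted. For the map of Example~\ref{ex:kink}, no homeomorphism $\Phi$ from an open convex set onto a neighborhood of $J$ makes $F\circ\Phi$ convex.
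\end{description}
\end{theorem}
\begin{proof}
(a) By Proposition~\ref{pr:known}(d), $F$ is lower-$C^2$ on $\Omega$, and regularity gives $\partial^\circ\langle F,z\rangle=\sum_jz_j\partial^\circ f_j$ for $z\in\Delta$. By (H3) and Remark~\ref{rem:clarke}, $S\setminus C$ contains no critical point. So the critical points in $S$ form a compact subset of $U:=\operatorname{int}C$, nonempty by Lemma~\ref{lem:dom}. Let $K\subset U$ be its convex hull.

The critical points in $\Omega\setminus U$ form a relatively closed subset of $\Omega$ disjoint from $S$. Choose a bounded open set $V\supset S$ that avoids them, with $\bar V\subset\Omega$. The function $\psi:=\max_j(f_j-f_j(\bar y))$ has a positive minimum $\varepsilon$ on $\partial V$. Put $M:=\{x\in V:\psi(x)<\varepsilon\}\supset S$. For $y\in M$, the set
$$
\{x\in M:F(x)\preceq F(y)\}=\{x\in\bar V:F(x)\preceq F(y)\}
$$
is compact. Hence $F|_M$ satisfies (A1) and (A2), and Theorem~\ref{th:main}(b) applies.

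If $ce\prec F(\bar y)$, every point of $\partial C$ is a limit of points of $S\setminus C$. If $F$ is also $C^1$, the bound in (H3) with $v=0$ passes to the limit, so no such point is critical.

(b) Suppose that $g_1:=f_1\circ\Phi-1$ and $g_2:=f_2\circ\Phi+1$ are convex. The set $J':=\Phi^{-1}(J)=\{g_2\leq0\}$ is convex and homeomorphic to $J$. So it is a segment, and $\Phi$ maps its relative interior onto $(-1,1)\times\{1\}$. Both $g_1$ and $g_2$ vanish on $J'$. A subgradient of $g_j$ at a relative interior point of $J'$ is therefore orthogonal to $J'$, and is a subgradient at every point of $J'$. Consequently, the directional derivatives $g_j'(a,d)$ do not depend on the choice of $a$ in the relative interior.

Such a point $a$ does not minimize $g_1$, since $f_1<1$ at points just below $J$. So we can fix $d$ with $g_1'(a,d)>0$. Write $\Phi(a)=(\alpha,1)$, with $|\alpha|<1$. For small $s>0$, the point $x=\Phi(a+sd)$ satisfies $|x_1|<1$ and $f_1(x)>1$, and it is close to $(\alpha,1)$. Hence $x_2>1$, and
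$$
g_1(a+sd)=x_2-1=(4+x_1)\,g_2(a+sd).
$$
Dividing by $s$ and letting $s\downarrow0$ gives $0<g_1'(a,d)=(4+\alpha)\,g_2'(a,d)$. The two derivatives are independent of $a$, while $\alpha$ takes every value in $(-1,1)$. This is a contradiction.
\end{proof}

\begin{remark}
Part (a) uses neither the convexity of the sets $\Omega_k$ nor the normal vectors in (H3). More generally, let $F$ be any DC map satisfying (A1) and (A2), and replace $\|x-x^k\|$ in \eqref{method} by $\|\Phi^{-1}(x)-\Phi^{-1}(x^k)\|$. In the new variable, this is the method of \cite{BIS} for a continuous convex map on the compact convex set $\Phi^{-1}(\Omega_0)$. By \cite[Theorem 3.1]{BIS}, it converges to a weak Pareto solution for every bounded positive sequence $\{\lambda_k\}$.
\end{remark}

\section{Conclusions}\label{sec:concl}
For DC problems with compact sublevel sets, convexity near a compact convex set containing the critical points extends to the whole domain after one change of variables. Among the compact problems covered by the full convergence theorem of \cite{BFS}, only those with a critical point on the boundary of the core can fail to be convex in disguise, and Example~\ref{ex:kink} does fail.

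These are existence results. The map $\Phi$ is built from global information about $F$, and we give no bound on its distortion, so no complexity estimate follows. We have not characterized which critical boundary points can be tolerated. Noncompact sublevel sets also remain to be treated, as do the ordering cones with empty interior mentioned at the end of \cite{BFS}.

\begin{thebibliography}{99}
\bibitem{BCLMS} G.C. Bento, J.X. Cruz Neto, J.O. Lopes, B.S. Mordukhovich, P.R. Silva Filho, A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces, arXiv:2403.09922 (2024).
\bibitem{BCLSS} G.C. Bento, J.X. Cruz Neto, G. L\'opez, A. Soubeyran, J.C.O. Souza, The proximal point method for locally Lipschitz functions in multiobjective optimization with application to the compromise problem, SIAM J. Optim. 28 (2018), 1104--1120.
\bibitem{BFS} G.C. Bento, O.P. Ferreira, V.L. Sousa Junior, Proximal point method for a special class of nonconvex multiobjective optimization functions, arXiv:1504.00424 (2015).
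\bibitem{BIS} H. Bonnel, A.N. Iusem, B.F. Svaiter, Proximal methods in vector optimization, SIAM J. Optim. 15 (2005), 953--970.
\bibitem{BCR} N. Boumal, C. Criscitiello, Q. Rebjock, Smooth, globally Polyak--\L ojasiewicz functions are nonlinear least-squares, arXiv:2604.07972 (2026).
\bibitem{Clarke} F.H. Clarke, Optimization and Nonsmooth Analysis, SIAM, Philadelphia, 1990.
\bibitem{Cr81} B.D. Craven, Invex functions and constrained local minima, Bull. Austral. Math. Soc. 24 (1981), 357--366.
\bibitem{Cr99} B.D. Craven, Non-differentiable invex, Proc. Centre Math. Appl. Austral. Nat. Univ. 36 (1999).
\bibitem{FHH} I. Fatkhullin, N. He, Y. Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.
\bibitem{Fenchel} W. Fenchel, Convex Cones, Sets, and Functions, lecture notes, Princeton University, 1953.
\bibitem{GSW} L. Gr\"une, E.D. Sontag, F.R. Wirth, Asymptotic stability equals exponential stability, and ISS equals finite energy gain---if you twist your eyes, Systems Control Lett. 38 (1999), 127--134.
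\bibitem{Hartman} P. Hartman, On functions representable as a difference of convex functions, Pacific J. Math. 9 (1959), 707--713.
\bibitem{Horst} R. Horst, On the convexification of nonlinear programming problems: an applications-oriented survey, European J. Oper. Res. 15 (1984), 382--392.
\bibitem{KT} A. Kaplan, R. Tichatschke, Proximal point methods and nonconvex optimization, J. Global Optim. 13 (1998), 389--406.
\bibitem{Kv} M.D. Kvalheim, Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions, arXiv:2503.10828 (2025).
\bibitem{Rock} R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.
\bibitem{RW} R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.
\bibitem{VZ} L. Vesel\'y, L. Zaj\'{\i}\v{c}ek, Delta-convex mappings between Banach spaces and applications, Dissertationes Math. 289 (1989).
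\end{thebibliography}

\end{document}
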